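# The Tapered Staircase Mechanism: Unbiased Improvements on Long Ranges and in Five or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Podium mechanism has smaller variance than the best additive noise, the Staircase mechanism, when the input range is one sensitivity long. We determine how much of this advantage survives on larger domains. On an interval of $L$ sensitivities, the best unbiased $\epsilon$-differentially private mechanism improves on the Staircase variance by $(C_\epsilon\Lambda+o(1))L^{-4}$ in the worst case. Here $C_\epsilon>0$ is elementary, and $\Lambda\approx2804$ is given by an elliptic integral. On all of Euclidean $\mathbb R^d$, an unbiased mechanism can have smaller variance than the Staircase at every input if and only if $d\ge5$. The same threshold holds for every norm, apart from finitely many $\epsilon$ in each dimension.

## I. Introduction

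The Staircase mechanism is the best way of adding input-independent noise under pure differential privacy [1]. This was proved for scalars by Geng and Viswanath [2], and for all norms and dimensions by Kulesza, Suresh and Wang [3].

Yet Pihur's Podium mechanism [4] is unbiased and has about a third less worst-case variance. Its noise changes shape with the input, which additive noise cannot do. The Piecewise mechanism [5] uses the same freedom, and the best unbiased mechanism in this setting can now be computed with a certified error [6]. These mechanisms belong to the local model, where every input is within one sensitivity of the boundary. A sum over a thousand records is different, because its value may be hundreds of sensitivities from either end.

This suggests two questions. First, how much is a change of shape worth when the range is long? Second, is it worth anything when there is no boundary at all?

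We answer both with the *Tapered Staircase* mechanism, in which the width of the top step varies slowly with the output. It has the following properties:

1. It is exactly unbiased and $\epsilon$-differentially private.
2. On a long interval, it attains the best possible gain over the Staircase, including the leading constant.
3. In Euclidean dimension five or more, it beats the Staircase at every input of the whole space. No unbiased mechanism does so in dimension four or less.

Section II gives the background. Sections III and IV construct the mechanism, and Section V proves its privacy. Section VI proves the matching lower bounds and the two main theorems. Section VII evaluates the constants.

## II. Background

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with closed unit ball $B$. We scale the sensitivity to one and put $b=e^{-\epsilon}$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\Delta$ is the Laplacian. Constants may depend on $\epsilon$ and the norm.

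**Definition 1 (Privacy, bias and risk).** A mechanism is a Markov kernel $x\mapsto P_x$ with output $Y\in\mathbb R^d$. It is $\epsilon$-differentially private ($\epsilon$-DP) if $P_x\le e^\epsilon P_{x'}$ whenever $\|x-x'\|\le1$. Its bias and risk are
$$\beta(x)=E_xY-x,\qquad R(x)=E_x\|Y-x\|^2.$$

We write $z=r\theta$ with $\|\theta\|=1$. Lebesgue measure is scaled so that $dz=r^{d-1}dr\,\sigma(d\theta)$ for a probability measure $\sigma$. After a linear change of coordinates, $\int\theta\theta^Td\sigma=I/d$.

**Definition 2 (Staircase mechanism).** For $t>0$, let $f_t$ be the probability density proportional to $\sum_{k\ge0}b^k1\{\|z\|\le t+k\}$, and let $M_j(t)=\int\|z\|^jf_t$. Let $\gamma$ minimize $M_2$ on $(0,1]$. The Staircase mechanism adds noise $Z\sim f_\gamma$ and has constant risk $V=M_2(\gamma)$.

For real $t$, let $S_n(t)=\sum b^k(t+k)^n$, summed over all integers $k>-t$. Then $S_n(t+1)=S_n(t)/b$. On $(0,1]$, the normalizer of $f_t$ is $S_d/d$, and $M_2=dS_{d+2}/((d+2)S_d)$. This ratio is continuous and periodic. Hence $\gamma$ exists, and for all real $t$,
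$$G(t):=\frac{S_{d+2}(t)}{d+2}-\frac{VS_d(t)}d=\sum_{k\in\mathbb Z}b^k\int_0^{(t+k)_+}(r^2-V)r^{d-1}dr\ \ge0.$$
Throughout we use
$$r_k=\gamma+k,\quad m=\frac{S_d(\gamma)}d,\quad \phi(z)=\|z\|^2-V,\quad \kappa=\frac{2V}d,\quad a=M_4'(\gamma).$$
The equation $G(\gamma)=0$ reads
$$S_{d+2}(\gamma)=(V+\kappa)S_d(\gamma).\tag{1}$$

**Lemma 1 (The optimal step).**

(i) The zero set of $G$ is $\gamma+\mathbb Z$, and $G'(\gamma)=0<G''(\gamma)$. In particular, $M_2'(\gamma)=0$. If $d\le2$, then $\gamma<1$.

(ii) $S_{d+3}(\gamma)>(V+2\kappa)S_{d+1}(\gamma)$.

(iii) Let $d=1$, $\mu_2=b/(1-b)^2$ and $\mu=(b(1+b)/2)^{1/3}/(1-b)$. Then
$$V=\mu^2+\mu_2,\qquad M_2''(\gamma)=2,\qquad a=-\tfrac{2\mu}5(1+12\mu_2-12\mu^2)<0.$$

(iv) For each $d\ge2$, only finitely many $\epsilon$ give $a=0$, and none of them is rational.

*Proof.* We start with $d=1$. Let $\mu_j$ be the central moments of the geometric law $(1-b)b^k$, and put $x=t+b/(1-b)$. Then
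$$M_2=\frac{x^2}3+\mu_2+\frac{\mu_3}{3x},\qquad M_4=\frac{x^4}5+2\mu_2x^2+2\mu_3x+\mu_4+\frac{\mu_5}{5x}.$$
The function $M_2$ is strictly convex and takes equal values at $t=0$ and $t=1$. Its minimum is therefore interior, at $x=(\mu_3/2)^{1/3}=\mu$. The formulas in (iii) follow from $\mu_5=\mu_3(1+22\mu_2)$. Since $\mu^6=\mu_2^2(\mu_2+\frac14)$, the AM–GM inequality gives $\mu^2<\mu_2+\frac1{12}$. This proves (iii), and (i) for $d=1$.

Now let $d\ge2$. The function $G^{(d-1)}$ is continuous, and it is strictly convex on $[0,1]$. It thus has at most two zeros modulo 1. By Rolle's theorem, so does each lower derivative of $G$.

The derivative $G'$ vanishes at each zero of $G$ and between consecutive ones. So $G$ has exactly one zero modulo 1, and $G'$ has exactly two. If $d\ge3$, then $G''$ has two zeros strictly between those of $G'$, which forces $G''(\gamma)\ne0$. If $d=2$, strict convexity of $G'$ on $[0,1]$ forces both its zeros to be interior and simple. This proves (i).

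For (ii), put $H=S_{d+3}-(V+2\kappa)S_{d+1}$. From $G\ge0$ we get
$$H'\ge[(d+3)(d+2)-(d+4)(d+1)]\,VS_d/d>0.$$
Since $H(-\infty)=0$, it follows that $H>0$.

For (iv), regard $S_n$ on $(0,1]$ as a polynomial in $t$ over $\mathbb Q(b)$, and let
$$P_n=(n+2)S_{n+1}S_n-nS_{n-1}S_{n+2}.$$
If $a=0$, then $\gamma$ is a common root of $P_d$ and $P_{d+2}$. For $n\ge2$, the degree of $P_n$ is $2n+1$, and
$$P_n=2t^{2n+1}-bt^{n-1}(n+O(t))+b^2(2+O(t)+O(b)).$$
By the Newton polygon, as $b\to0$ its complex roots have order $b^{1/(n-1)}$ or $b^{1/(n+2)}$. The four exponents for $n=d$ and $n=d+2$ are distinct, so the resultant is a nonzero element of $\mathbb Q(b)$. It has finitely many zeros, all algebraic. For rational $\epsilon>0$, the number $e^{-\epsilon}$ is transcendental. ∎

## III. The Tapered Staircase Mechanism

### A. Parameterization

Let $L$ be large and $\rho(y)=(L^2+|y|^2)^{1/2}$. A *taper* is a smooth function $u$ with $|\nabla^ju|\le C\rho^{-2-j}$ for $0\le j\le3$, where $C$ does not depend on $L$.

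To each $y\in\mathbb R^d$ we attach an even probability density
$$g_y(r\theta)\ \propto\ \sum_{k\ge0}b^k1\{r\le\tilde r_k(y,\theta)\}.$$
On input $x$, we give $y$ the weight $(1+w(y))\,g_y(x-y)\,dy$ and report $Y=y+s(y)$. Call the resulting finite measure $Q_x$. We use two designs.

**Design I (any norm).** For a taper $u$, put $h(y,\theta)=u(y)$, $\tilde r_k=r_k+h$, $w=0$ and $s=0$. Thus $Q_x$ has density $f_{\gamma+u(y)}(x-y)$.

**Design II (Euclidean norm).** Let $U(y)$ be a symmetric traceless matrix whose entries are tapers. Put
$$h(y,\theta)=\theta^TU(y)\theta,\qquad \tilde r_k=r_k+h+4k|U|^2/\gamma.$$
With $c_j=S_{d-1+j}(\gamma)/m$, set
$$\xi=\int\theta\,(\theta\cdot\nabla_yh)\,d\sigma=\frac{2\operatorname{div}U}{d(d+2)},\qquad s=-c_2\xi,\qquad w=-\frac{c_2}2\operatorname{div}\xi.$$
Design II is needed only when $a=0$.

### B. Deriving the moments

**Lemma 2 (Moments of the tapered distribution).** Up to errors $O(\rho(x)^{-5})$, uniformly in $x$ and large $L$,
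$$\int dQ_x=1,\qquad\int(Y-x)\,dQ_x=0,\qquad\int\phi(Y-x)\,dQ_x=\Gamma(x),$$
where
$$\Gamma=\frac a{2d}\Delta u+\frac{M_2''(\gamma)}2u^2\qquad\text{in Design I},\tag{2}$$
$$\Gamma=\frac{c_4-(V+2\kappa)c_2}2\operatorname{div}\xi+O(|U|^2)\qquad\text{in Design II}.\tag{3}$$
The constant in $O(|U|^2)$ depends only on $\epsilon$ and $d$.

*Proof.* Put $z=x-y$. We have $\rho(x)/\rho(x-z)\le1+|z|$, and the $k$th layer has weight $b^k$ and radius at most $2k+2$. We may therefore suppress polynomial factors in $k$ and $|z|$ in error terms.

On the ray $\theta$, the $k$th layer is $\{r:r\le\tilde r_k(x-r\theta,\theta)\}$. Here $\tilde r_k=r_k+O(\rho^{-2})$ and $\nabla_y\tilde r_k=O(\rho^{-3})$. So this set differs from $[0,\tilde r_k(x-r_k\theta,\theta)]$ by a set of length $O(\rho^{-5})$.

Let $\bar h=\int h\,d\sigma$. The normalizer of $g_y$ is $m+O(\rho^{-2})$, and its gradient is $mc_0\nabla\bar h+O(\rho^{-5})$. Hence, for $\psi\in\{1,z,\phi\}$,
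$$\begin{aligned}\int\psi(z)g_{x-z}(z)\,dz={}&\int\psi g_x+\frac1m\sum_{k\ge0}b^kr_k^{d-1}\int\psi(r_k\theta)\,[h(x-r_k\theta,\theta)-h(x,\theta)]\,d\sigma\\&-c_0\int\psi(z)[\bar h(x-z)-\bar h(x)]f_\gamma(z)\,dz+O(\rho^{-5}).\end{aligned}$$
We expand the two brackets to second order. Odd terms integrate to zero.

In Design I, the two correction terms together equal the derivative at $t=\gamma$ of $\int\psi(z)[u(x-z)-u(x)]f_t(z)\,dz$. For $\psi=1,z,\phi$ they give, respectively,
$$\frac{M_2'(\gamma)}{2d}\Delta u=0,\qquad-\frac{M_2'(\gamma)}d\nabla u=0,\qquad\frac a{2d}\Delta u.$$
Also $\int\phi g_x=M_2(\gamma+u(x))-V$. This proves (2).

In Design II, $\bar h=0$ and $\int\phi g_x=O(|U|^2)$. The corrections are
$$\tfrac12c_2\operatorname{div}\xi,\qquad-c_2\xi,\qquad\tfrac12(c_4-Vc_2)\operatorname{div}\xi.$$
The weight adds $w(x)\int\psi f_\gamma$, which cancels the first correction and leaves the others unchanged. The reported error is $s(x-z)-z$, so its first moment is $s+c_2\xi=0$. Finally, the cross term $-2z\cdot s(x-z)$ in its square contributes $\kappa\operatorname{div}s$. This proves (3). ∎

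## IV. Sampling from the Tapered Staircase

Two small errors remain, in the mass and in the mean. We remove both by setting aside a little probability.

Multiply the weight of $y$ by $1-N\rho(y)^{-5}$, and call the new measure $Q'_x$. Let $1-q(x)$ be its mass, and let $n(x)=\int(Y-x)\,dQ'_x$. By Lemma 2,
$$\rho(x)^5q(x)=N+O(1)+O(N/L),\qquad\rho(x)^5n(x)=O(1)+O(N/L),$$
with constants independent of $N$. Fix $N$ large and then take $L$ large. All weights are then positive, and
$$0<q<1,\qquad\|n\|\le q,\qquad q(x)\le e^{\epsilon/2}q(x')\ \text{ for }\|x-x'\|\le1.\tag{4}$$

> **Algorithm 1.** Input: $x$.
> 1. With probability $1-q(x)$, return a draw from $Q'_x/(1-q(x))$.
> 2. Otherwise return $x-n(x)/q(x)+W$, where $W$ has the $K$-norm density [7] proportional to $e^{-\epsilon\|z\|/6}$.

## V. Privacy of the Tapered Staircase

**Theorem 1 (Privacy and unbiasedness).** For large $L$, Algorithm 1 is $\epsilon$-DP and unbiased on $\mathbb R^d$. Its risk is $R=V+\Gamma+O(\rho^{-5})$.

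*Proof.* Step 2 cancels the first moment $n(x)$ exactly. The risk formula follows from Lemma 2 and $q=O(\rho^{-5})$.

For privacy, it suffices that each of the two weighted branches satisfies the DP inequality. Consider the second branch. Between neighboring inputs its center moves by at most 3, by (4). Its density and its weight therefore each change by a factor of at most $e^{\epsilon/2}$.

For the first branch we need $g_y(z')\ge bg_y(z)$ when $\|z-z'\|\le1$. It is enough that $z'$ lies in layer $k+1$ whenever $z$ lies in layer $k$. In Design I this is the triangle inequality.

In Design II, suppose it fails for $z=r\theta$ and $z'=r'\theta'$. For large $L$ we then have $r'\ge1+\gamma/2$ and $r\ge\gamma/2$. Put $t=|\theta-\theta'|$. From $(r'-r)^2+rr't^2\le1$ we get $r'-r\le1-\gamma t^2/4$. Therefore
$$r'\le\tilde r_k(y,\theta')+1+2|U|t-\gamma t^2/4\le\tilde r_{k+1}(y,\theta'),$$
a contradiction. ∎

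## VI. Efficiency Implications

### A. A bound for all mechanisms

Let $\mathcal C$ be the cone of Borel functions $g:\mathbb R^d\to[0,\infty)$ with $g(z')\ge bg(z)$ whenever $\|z-z'\|\le1$. For a measurable function $h(\theta)$, put
$$F_h(r\theta)=\sum_{k\in\mathbb Z}b^k1\{r\le r_k+h(\theta)\}.$$
The next lemma shows that a cost close to $\phi$ need only be tested against these functions.

**Lemma 3 (Reduction to moving steps).** For each $A$ and each sufficiently small $\eta>0$, there is $\delta>0$ with the following property. Suppose that a Borel function $\Phi$ satisfies

- $|\Phi(z)-\phi(z)|\le\delta(1+|z|)^A$ for all $z$;
- $\Phi(z)\ge0$ for $\|z\|\ge\sqrt V+1$;
- $\int\Phi F_h\ge0$ whenever $|h|\le\eta$.

Then $\int\Phi g\ge0$ for every $g\in\mathcal C$.

*Proof.* **Step 1: layers.** We have
$$g=\int_b^1\sum_{k\in\mathbb Z}b^k1\{g>tb^k\}\,dt.$$
It thus suffices to treat functions $T=\sum_kb^k1_{D_k}\in\mathcal C$ with $D_k+B\subset D_{k+1}$. Suppose that $\int\Phi T<0$.

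Put $n=\lceil\sqrt V+1\rceil$, and replace $T$ by $\min(T,\,T(0)b^{\lceil\|z\|\rceil-2n})$. This function has the same form and agrees with $T$ on $nB$, so its integral against $\Phi$ is still negative. It decays exponentially, and so
$$\int\phi T\le C\delta\,T(0).\tag{5}$$

**Step 2: the layers are nearly balls.** Define $t_k\ge0$ by $\operatorname{vol}D_k=\operatorname{vol}(t_kB)$. The Brunn–Minkowski inequality gives $t_{k+1}\ge t_k+1$ whenever $t_k>0$.

Let $i$ be the last index with $t_i\le\sqrt V$. Define $t$ by $t+i=\max(t_i,\sqrt V-1)$ if $t_i>0$, and by $t+i=\sqrt V-1$ otherwise. Then $(t+k)_+$ lies between $t_k$ and $\sqrt V$ for every $k$. Consequently,
$$\int\phi T=G(t)+\sum_kb^k\Big|\int_{(t+k)_+}^{t_k}(r^2-V)r^{d-1}dr\Big|+\sum_kb^k\int_{D_k\triangle t_kB}\big|\|z\|^2-t_k^2\big|\,dz.\tag{6}$$

Multiplying $T$ by a power of $b$, we may assume that $|t-\gamma|\le\frac12$. Then $t_{-2}=0$, so $D_{-3}$ is empty and $T(0)\le C$. By (5), the nonnegative terms of (6) sum to $O(\delta)$. Lemma 1(i) gives $t\to\gamma$ as $\delta\to0$. Hence $\operatorname{vol}(D_k\triangle r_kB)\to0$ for each $k\ge0$, uniformly in $T$.

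Since $G'(\gamma)=\sum_{k\ge0}b^k(r_k^2-V)r_k^{d-1}=0$, there is a last index $j\ge0$ with $r_j<\sqrt V$. Take $\eta<\min(\gamma,\sqrt V-r_j)$. For small $\delta$,
$$D_j\subset(r_j+\eta)B,\qquad D_{j+1}\supset(r_{j+1}-\eta)B.\tag{7}$$
Indeed, a failure of the first inclusion puts a ball of radius $\eta/2$ in $D_{j+1}\setminus r_{j+1}B$. A failure of the second puts such a ball in $r_jB\setminus D_j$.

**Step 3: comparison along rays.** Define
$$h(\theta)=\max\big(-\eta,\ \operatorname{ess\,sup}\{r\ge0:r\theta\in D_j\}-r_j\big).$$
By (7), $|h|\le\eta$. We now use (7) and $D_k+B\subset D_{k+1}$ on each ray. Up to null sets, $D_k$ is contained in $\{r\le r_k+h\}$ for $k\le j$, and contains it for $k>j$. If $E_k$ denotes the difference between these two sets, then
$$\int\Phi(T-F_h)=-\sum_{k\le j}b^k\int_{E_k}\Phi+\sum_{k>j}b^k\int_{E_k}\Phi.$$

For small $\delta$, we have $\Phi<0$ on $E_k$ when $k\le j$, and $\Phi\ge0$ on $E_k$ when $k\ge j+2$. On $E_{j+1}$ we have $\Phi\ge-C(\eta+\delta)$.

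Consider the part of $E_{j+1}$ where $\Phi<0$. The map $r\theta\mapsto(r+1)\theta$ does not decrease volume, and it sends this part into $E_{j+2}\cap\{\Phi\ge\frac12\}$. For small $\eta$ and $\delta$, the terms $j+1$ and $j+2$ therefore have a nonnegative sum. Thus $\int\Phi T\ge\int\Phi F_h\ge0$, a contradiction. ∎

We now average the risk against a slowly varying weight $\pi$. Call a positive continuous function $f$ *$A$-moderate* if $f(x+z)\le A(1+|z|)^Af(x)$ for all $x$ and $z$.

**Lemma 4 (Fourth-order bound).** There is a constant $c_*$, equal to $a^2/16$ when $d=1$, with the following property. For all $A,\zeta>0$ there are $\tau,C>0$ such that, whenever

- $\pi$, $\alpha\le1$ and $\omega\le1$ are $A$-moderate, with $\alpha\omega\le\tau$;
- $\pi$ is smooth, $\int(1+|x|^2)\pi<\infty$, and $|\nabla^j\pi|\le A\alpha\omega^j\pi$ for $1\le j\le5$,

every $\epsilon$-DP mechanism on $\mathbb R^d$ with $R(x)=O(1+|x|^2)$ satisfies
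$$\int\big[\pi(R-V)+\kappa\nabla\pi\cdot\beta\big]\ \ge\ -(c_*+\zeta)\int\frac{|\nabla^2\pi|^2}\pi-C\int\pi\alpha\omega^5.\tag{8}$$

*Proof.* **Step 1: one output at a time.** All the $P_x$ are equivalent to $P_0$. Let $p(x,y)$ be the upper limit of $P_x(I)/P_0(I)$ as $I$ runs through the dyadic cubes shrinking to $y$. This is a jointly measurable density. For $P_0$-almost every $y$, the function $z\mapsto p(y+z,y)$ lies in $\mathcal C$.

For a function $\lambda=O(\pi)$, put
$$\Phi_y(z)=\pi(y+z)\phi(z)-\kappa z\cdot\nabla\pi(y+z)+\lambda(y+z).$$
By Fubini's theorem,
$$\iint\Phi_y(z)\,p(y+z,y)\,dz\,P_0(dy)=\int\big[\pi(R-V)+\kappa\nabla\pi\cdot\beta+\lambda\big].\tag{9}$$
We choose $\lambda$ so that Lemma 3 applies to $\Phi_y/\pi(y)$ for every $y$. The left side of (9) is then nonnegative.

**Step 2: the choice of $\lambda$.** Functions without an argument are evaluated at $y$. Since $Z$ is symmetric and $E\phi(Z)=0$, Taylor's theorem gives
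$$E\big[\pi(y+Z)\phi(Z)-\kappa Z\cdot\nabla\pi(y+Z)\big]=\mathcal D_2\pi+\mathcal D_4\pi+O(\pi\alpha\omega^5).$$
Here $\mathcal D_j$ is a homogeneous constant-coefficient differential operator of order $j$. Let $\mathcal Q=\frac12E(Z\cdot\nabla)^2$, and set
$$\lambda_1=-\mathcal D_2\pi-\mathcal D_4\pi+\mathcal Q\mathcal D_2\pi,\qquad\lambda=\lambda_1+(c_*+\zeta)\frac{|\nabla^2\pi|^2}\pi+C\pi\alpha\omega^5.$$
Since $\int\lambda_1=0$, nonnegativity of (9) is exactly (8).

Let $\Psi_y$ be $\Phi_y$ with $\lambda_1$ in place of $\lambda$. The choice of $\lambda_1$ gives
$$\int\Psi_yF_0=O(\pi\alpha\omega^5).\tag{10}$$

**Step 3: moving the steps.** On a fixed ray, let
$$J(h)=\sum_kb^k\int_0^{(r_k+h)_+}\Psi_y(r\theta)\,r^{d-1}dr.$$
The function $\Psi_y-\pi(y)\phi$ and its radial derivative are $O(\tau\pi)$, up to polynomial factors in $r$. By Lemma 1(i), for $|h|\le\eta$,
$$J(h)-J(0)\ge hJ'(0)+\big(\tfrac12G''(\gamma)-o(1)\big)\pi h^2\ge-(1+o(1))\frac{J'(0)^2}{2G''(\gamma)\pi}.\tag{11}$$
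Here $o(1)$ is uniform as $\eta,\tau\to0$.

Next we expand $J'(0)=\sum_{k\ge0}b^kr_k^{d-1}\Psi_y(r_k\theta)$ in derivatives of $\pi$. The term of order zero is $\pi G'(\gamma)=0$. The term of order one is
$$(\theta\cdot\nabla\pi)\big[S_{d+2}(\gamma)-(V+\kappa)S_d(\gamma)\big],$$
which vanishes by (1). This cancellation is why (8) contains no term in $|\nabla\pi|^2/\pi$.

What remains is $J'(0)=I_\theta(\nabla^2\pi)+O(\pi\alpha\omega^3)$, where
$$I_\theta(H)=\sum_{k\ge0}b^kr_k^{d-1}\big[\psi_H(r_k\theta)-E\psi_H(Z)\big],\qquad\psi_H(z)=z^THz\,\big(\tfrac12\phi(z)-\kappa\big).$$
Define
$$c_*=\sup_{|H|=1}\frac{\int I_\theta(H)^2d\sigma}{2mG''(\gamma)}.$$
For $d=1$, we have $I_\theta(H)=m\,\partial_t\int\psi_Hf_t\,|_{t=\gamma}=maH/2$ and $G''(\gamma)=2m$. Hence $c_*=a^2/16$.

**Step 4: conclusion.** From (10) and (11), for every function $|h|\le\eta$,
$$\int\Psi_yF_h\ge-m(c_*+o(1))\frac{|\nabla^2\pi|^2}\pi-O(\pi\alpha\omega^5).$$
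The gradient of $|\nabla^2\pi|^2/\pi$ is $O(\pi\alpha\omega^5)$. So the second term of $\lambda$ adds at least
$$(m-O(\eta))(c_*+\zeta)\frac{|\nabla^2\pi|^2}\pi-O(\pi\alpha\omega^5).$$
By moderation, the third term adds at least $cC\pi\alpha\omega^5$, where $c>0$ is independent of $C$. Choosing $\eta$ small, then $C$ large, and then $\tau$ small gives $\int\Phi_yF_h\ge0$.

Finally, $\Phi_y/\pi(y)-\phi$ is bounded by $O(\tau)$ times a fixed polynomial in $|z|$, and
$$\Phi_y(z)\ge\pi(y+z)\big[\phi(z)-O(\tau)(1+|z|)\big].$$
The other two hypotheses of Lemma 3 therefore hold for small $\tau$. ∎

### B. Long ranges

Let $K(n)=\int_0^{\pi/2}(1-n\sin^2t)^{-1/2}dt$ be the complete elliptic integral, and define
$$\Lambda=64\max_{0<n<1}\big(16n(1-n)-1\big)K(n)^4.$$
Numerically, $\Lambda\approx2804$, attained near $n=0.71$.

**Lemma 5 (The optimal taper).**

(i) For every $\Lambda'\in(0,\Lambda)$, some $v\in C_c^\infty(\mathbb R)$ satisfies $v''-v^2=\Lambda'$ on $[0,1]$.

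(ii) For every $\Lambda'>\Lambda$, some $p=\chi^{16}$ with $0\le\chi\in C_c^\infty(0,1)$ satisfies $\int_{p>0}(p'')^2/(4p)<\Lambda'\int p$.

*Proof.* Solve $v''=v^2+1$ with $v(0)=c$ and $v'(0)=0$. With $W(v)=\frac23v^3+2v$, we have $(v')^2=W(v)-W(c)$. The solution is even and blows up at $\pm\ell(c)$, where
$$\ell(c)=\int_0^\infty\frac{dt}{\sqrt{\frac23t(t^2+3ct+3c^2+3)}}=\frac{\sqrt6\,K(n)}{(3c^2+3)^{1/4}},\qquad1-2n=\frac{3c}{2\sqrt{3c^2+3}}.$$
The second expression follows by substituting $t=\sqrt{3c^2+3}\tan^2(\varphi/2)$.

We have $16n(1-n)-1=3/(c^2+1)$, and every $n$ that makes the left side positive occurs. Hence $\max_c(2\ell(c))^4=\Lambda$. Fix a maximizing $c$.

For (i), take $k^2v(k(t-\frac12))$ with $k^4=\Lambda'$. It is smooth near $[0,1]$ and can be cut off outside.

For (ii), let $p=\partial v/\partial c$. This function is even, with $p(0)=1$ and $p''=2vp$. For $0<t<\ell$, differentiate
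$$t=\ell(c)-\int_{v(t)}^\infty(W(w)-W(c))^{-1/2}dw$$
with respect to $c$. Since $\ell'(c)=0$,
$$p=(1+c^2)\,v'\int_v^\infty(W(w)-W(c))^{-3/2}dw>0.$$
At distance $x\to0$ from either endpoint, $v\asymp x^{-2}$, $v'=O(x^{-3})$ and $p\asymp x^4$. It follows that $p''=O(x^2)$ and $p'=O(x^3)$. There are thus no boundary terms in
$$\int p=\int p(v''-v^2)=\int(p''v-pv^2)=\int\frac{(p'')^2}{4p}.$$
Multiply $p$ by the sixteenth power of a smooth cutoff that rises from 0 to 1 over $\delta\le x\le2\delta$. This changes the first and last integrals by $O(\delta)$. Rescaling to $(0,1)$ multiplies the ratio of the last to the first by $(2\ell)^4=\Lambda$. ∎

**Theorem 2 (Long-range regime).** Let $d=1$. Let $V_L$ be the infimum of the worst-case variance over all unbiased $\epsilon$-DP mechanisms on $[0,L]$. For every $\epsilon>0$,
$$\lim_{L\to\infty}L^4(V-V_L)=C_\epsilon\Lambda,\qquad C_\epsilon=\frac{\mu^2(1+12\mu_2-12\mu^2)^2}{25}>0,$$
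with $\mu$ and $\mu_2$ as in Lemma 1(iii).

*Proof.* Note that $C_\epsilon=a^2/4$. Take $v$ from Lemma 5(i), and use Design I with $u(y)=-\frac a2L^{-2}v(y/L)$. By Theorem 1 and (2),
$$R=V-C_\epsilon\Lambda'L^{-4}+O(L^{-5})\quad\text{on }[0,L].$$
So the lower limit is at least $C_\epsilon\Lambda$.

Conversely, take any unbiased $\epsilon$-DP mechanism on $[0,L]$ with finite worst-case variance $\bar V$. Extend it to $\mathbb R$ by clipping the input, which preserves privacy. If $D(x)$ is the distance from $x$ to $[0,L]$, the extension has $|\beta|=D$ and $R\le\bar V+D^2$.

Take $p=\chi^{16}$ from Lemma 5(ii), and put
$$\pi(x)=p(x/L)+L^{-8}(1+x^2/L^2)^{-2},\qquad\alpha=1,\qquad\omega(x)=\frac1{L\chi(x/L)+\sqrt L}.$$
We have $\pi\asymp(\chi(x/L)+L^{-1/2})^{16}(1+x^2/L^2)^{-2}$ and $|p^{(j)}|\le C\chi^{16-j}$. Also, $1/\omega$ is Lipschitz uniformly in $L$. The hypotheses of Lemma 4 therefore hold with a fixed $A$, and $\alpha\omega\le L^{-1/2}$. Moreover,
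$$\int\pi\omega^5=O(L^{-4}),\qquad\int(\pi D^2+|\pi'|D)=O(L^{-5}).$$
By the Cauchy–Schwarz inequality, $\int(\pi'')^2/\pi\le L^{-3}\int(p'')^2/p+O(L^{-11})$. Thus (8) gives
$$(V-\bar V)\int\pi\le(C_\epsilon+4\zeta)\Lambda'L^{-3}\int p+O(L^{-4}),$$
uniformly over mechanisms. Divide by $\int\pi\sim L\int p$ and let $L\to\infty$. Then let $\zeta\to0$ and $\Lambda'\downarrow\Lambda$. ∎

### C. No boundary

**Theorem 3 (Unbounded regime).**

(i) Let $d\le4$, with any norm and any $\epsilon>0$. If an unbiased $\epsilon$-DP mechanism on $\mathbb R^d$ has $R\le V$ everywhere, then $R=V$ almost everywhere.

(ii) Let $d\ge5$. Suppose that the norm is Euclidean, or that $\epsilon$ lies outside the finite set of Lemma 1(iv), as every rational $\epsilon$ does. Then there are $c>0$ and an unbiased $\epsilon$-DP mechanism with
$$R(x)\le V-c(1+|x|)^{-4}\qquad\text{for every }x\in\mathbb R^d.$$

*Proof.* (i) For small $\vartheta>0$ and large $L$, put
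$$\omega=(1+|x|^2)^{-1/2},\qquad\pi=\omega^\vartheta(1+|x|^2/L^2)^{-4},\qquad\alpha=\min\Big(1,\ \vartheta+\frac1{L\omega}\Big).$$
For $j\ge1$, the $j$th derivatives of the first factor of $\pi$ are $O(\vartheta\omega^j)$ times that factor. Those of the second are $O((L+|x|)^{-j})$ times that factor. Both bounds are $O(\alpha\omega^j)$, and $\alpha\omega\le\vartheta+1/L$. Lemma 4 applies with a fixed $A$ and gives
$$\int\pi(V-R)\le C\int\pi(\alpha^2\omega^4+\alpha\omega^5).$$
Because $d\le4$, we have $\int\omega^{4+\vartheta}\le C/\vartheta$ and $\int\omega^5<\infty$. Let $L\to\infty$, using monotone convergence on the left and dominated convergence on the right. We obtain
$$0\le\int\omega^\vartheta(V-R)\le C\vartheta.$$
Letting $\vartheta\to0$ gives $\int(V-R)=0$.

(ii) If $a\ne0$, use Design I with $u=\delta a\rho^{-2}$. Here
$$\Delta\rho^{-2}=-2(d-4)\rho^{-4}-8L^2\rho^{-6}.$$
For the Euclidean norm and any $\epsilon$, use Design II with $U(y)=-\delta(yy^T-|y|^2I/d)\rho^{-4}$. Here
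$$\operatorname{div}\operatorname{div}U=-\delta\,\frac{d-1}d\Big[(d-2)(d-4)\rho^{-4}+8(d-4)L^2\rho^{-6}+24L^4\rho^{-8}\Big],$$
and the coefficient of $\operatorname{div}\xi$ in (3) is positive by Lemma 1(ii).

In either case $\Gamma\le(-c'\delta+C\delta^2)\rho^{-4}$, with $c'>0$ and $C$ independent of $L$. Fix $\delta$ small. Then take $L$ large enough to absorb the error $O(\rho^{-5})$ of Theorem 1, using $\rho\ge L$. ∎

## VII. Numerical Comparisons

The table evaluates the constants of Theorem 2. Its last column, divided by $L^4$, is the leading term of the relative variance reduction.

| $\epsilon$ | $V$ | $C_\epsilon\Lambda$ | $C_\epsilon\Lambda/V$ |
|---|---|---|---|
| 1 | 1.918 | 0.697 | 0.363 |
| 3 | 0.1527 | 2.64 | 17.3 |
| 5 | 0.02971 | 1.67 | 56.3 |
| 10 | 0.000847 | 0.0883 | 104 |

In the high-privacy regime, $C_\epsilon\sim\epsilon^2/3600$. In the low-privacy regime, $C_\epsilon\sim V/25$, so the last column tends to about 112. These constants describe the limit $L\to\infty$ at fixed $\epsilon$, and they are not estimates for short ranges.

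## VIII. Discussion

Changing the shape of the noise continues to help on long ranges, but the benefit decays with the fourth power of the length. The mechanism that attains this rate has unbounded output. The leading gain therefore does not need the truncation emphasized in [4].

Earlier exact optimality results concern additive noise [3], worst-case risk on the whole line [2], or a range of one sensitivity [6]. Nikolov and Tang [8] prove approximate optimality of Gaussian noise at every input among unbiased mechanisms. Theorem 3 settles the exact pointwise question for the Staircase in Euclidean space.

Several ingredients have precedents. The layer decomposition in Lemma 3 is a metric version of the staircase patterns of [9], and rearrangement is used for additive noise in [10]. Averaging against nearly flat weights is Blyth's method [11]. Theorem 2 parallels the second-order theory of a bounded normal mean, due to Levit [12] and Bickel [13], where bias is allowed and the gain has order $L^{-2}$.

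Theorem 3 resembles Stein's phenomenon [14], although Stein's improvement needs bias and begins in dimension three. The threshold five, and a differential expression of the form (2), appear in Johnstone's work on estimating Gaussian loss [15]. Here they arise from the combination of privacy and unbiasedness.

The improvement in Theorem 3 is small and we have not optimized it. For non-Euclidean norms with $d\ge5$, we leave open the finitely many budgets at which $a$ may vanish.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[2] Q. Geng and P. Viswanath, "The optimal noise-adding mechanism in differential privacy," *IEEE Trans. Inf. Theory*, vol. 62, pp. 925–951, 2016.

[3] A. Kulesza, A. T. Suresh, and Y. Wang, "General staircase mechanisms for optimal differential privacy," *AISTATS*, PMLR 258, pp. 4564–4572, 2025.

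[4] V. Pihur, "The Podium mechanism: Improving on the Laplace and Staircase mechanisms," arXiv:1905.00191, 2019.

[5] N. Wang et al., "Collecting and analyzing multidimensional data with local differential privacy," *ICDE*, 2019.

[6] I. Baek, M. Kim, and Y. D. Chung, "Certifiably optimal mechanisms for numerical data under local differential privacy," arXiv:2510.11116.

[7] M. Hardt and K. Talwar, "On the geometry of differential privacy," *STOC*, 2010.

[8] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," arXiv:2301.13850.

[9] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," *J. Mach. Learn. Res.*, vol. 17, 2016.

[10] J. Melbourne, M. Diaz, and S. Asoodeh, "Optimality of staircase mechanisms for vector queries under differential privacy," preprint, 2026.

[11] C. R. Blyth, "On minimax statistical decision procedures and their admissibility," *Ann. Math. Statist.*, vol. 22, 1951.

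[12] B. Ya. Levit, "On asymptotic minimax estimates of the second order," *Theory Probab. Appl.*, vol. 25, 1980.

[13] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, 1981.

[14] C. Stein, "Inadmissibility of the usual estimator for the mean of a multivariate normal distribution," *Proc. Third Berkeley Symp.*, vol. 1, 1956.

[15] I. Johnstone, "On inadmissibility of some unbiased estimates of loss," in *Statistical Decision Theory and Related Topics IV*, vol. 1, Springer, 1988.
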